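# A Short Proof of Error Bounds for Generalized Latent Variable Models with High-Dimensional Responses and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized latent variable models relate many responses to many covariates while adjusting for unobserved traits. Ouyang, Cui, Chen, Tan and Xu (2026) fit these models by an alternating algorithm. They state error bounds for its iterates and a normal limit for a debiased estimator. We give a short proof of the error bounds. A midpoint inequality removes the estimated latent variables from the design, after which convexity and scalar concentration suffice. Under explicit growth conditions on the dimensions, this yields every stated rate for the item parameters. The original statements cannot be proved in their entirety: counterexamples show that the uniform bound for the latent variables lacks a term and that the normal limit lacks a bias. We prove corrected versions of both, with conditions under which the original conclusions hold.

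*Keywords:* Nonlinear Factor Models; Alternating Algorithm; Lasso; Convexity; Debiased Inference

## 1 Introduction

Sparse regression is well understood when all regressors are observed (Bühlmann and van de Geer, 2011; Ning and Liu, 2017). In educational testing and genomics, however, responses also depend on latent traits that may be correlated with the covariates. These traits must be estimated from the same data, and their errors enter the design of every subsequent regression.

Several lines of work address this problem. Bing et al. (2024) treat linear models. Fan et al. (2020), Ouyang et al. (2023) and Niu and Luo (2026) study penalized generalized linear models with factors extracted from the covariates. Du et al. (2025) and Ouyang et al. (2026b) extract the factors from the responses and impose identification conditions on the covariate effects. For models without covariates, Huang and Gu (2026) analyze gradient descent by a leave-one-out argument.

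The closest work is Ouyang et al. (2026a), henceforth OCCTX, which combines nonlinear links, high-dimensional covariates and general dependence between covariates and traits. Its Theorem 1 bounds the errors of an alternating algorithm, and its Theorem 2 asserts asymptotic normality after debiasing. The model, the estimators and the target rates below are theirs.

Our main contribution is a short proof of the first theorem. It needs no cone condition, no restricted eigenvalue of the estimated design and no third derivative. The same localization lemma then handles the debiasing step. We do not prove the two theorems exactly as printed, because both are false in that generality. Table 1 records what holds.

| Claim in OCCTX | Result in this paper | Reason for the change |
|---|---|---|
| Rates for one item | Same rates, if $s_p\sqrt{\log p/n}\to0$ | Example 3 |
| Frobenius rates over all items | Same rates, with a growth bound on $q$ | Remark 2 |
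| Uniform rate for latent variables | One more term, negligible under the sparsity condition of their Proposition 1 | Example 2(a) |
| Centered normal limit | Normal limit with an explicit bias, and conditions that remove it | Examples 1 and 2(b) |

*Table 1: Comparison with OCCTX. Section 4 gives the full hypotheses.*

Several ingredients are borrowed. Localization by convexity follows van de Geer (2008), and the entrywise comparison of Gram matrices follows van de Geer and Bühlmann (2009). Loh and Wainwright (2015) absorb a curvature defect into the penalty on an $L_1$ ball. Measuring approximation error in prediction norm is familiar from Bickel et al. (2009). For inference we use the score decomposition of Ning and Liu (2017) and an expansion of estimated factors of the kind found in Bai (2003) and Wang (2022). We know of no other proof of the OCCTX theorems. Their supplement was not available to us, so our comparison of methods rests on their main text.

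Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. Complete proofs are in the appended Supplementary Material.

*Notation.* Let $[N]=\{1,\dots,N\}$. For quantities indexed by subjects, write $\mathbb E_n[x]=n^{-1}\sum_i x_i$ and $\|x\|_n^2=\mathbb E_n\|x\|_2^2$, omitting the index $i$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Limits are taken as $n,p,q\to\infty$ with $K$ fixed. Positive constants $c,C$ depend only on the constants in the assumptions and growth conditions.

## 2 Model Setup

### 2.1 Generalized Latent Variable Models

There are $n$ independent subjects and $q$ items. Subject $i$ has covariates $X_i\in\mathbb R^p$ and latent variables $U_i^*\in\mathbb R^K$, which may be fixed or random. Put $Z_i=(1,U_i^{*\top},X_i^\top)^\top$. Given $Z_i$, the responses $y_{i1},\dots,y_{iq}$ are independent, with

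$$
y_{ij}\sim p_{ij}(\cdot\mid w_{ij}^*),\qquad w_{ij}^*=\beta_{j0}^*+\gamma_j^{*\top}U_i^*+\beta_j^{*\top}X_i=\varphi_j^{*\top}Z_i. \tag{1}
$$

The matrices $\Gamma^*$ and $B^*$ have rows $\gamma_j^{*\top}$ and $\beta_j^{*\top}$. For $D\in\mathbb R^{1+K+p}$, let $D_\gamma$ be its latent block and $D_k$ its coordinate for the $k$th covariate. Define

$$
l_{ij}(w)=\log p_{ij}(y_{ij}\mid w),\qquad e_{ij}=l_{ij}'(w_{ij}^*),\qquad h_{ij}=-l_{ij}''(w_{ij}^*).
$$

The sparsity levels are

$$
s_{p,j}=\|\beta_j^*\|_0,\qquad s_p=1\vee\max_j s_{p,j},\qquad \bar s=q^{-1}\sum_j s_{p,j},\qquad s_q=\operatorname{card}\{j:\beta_j^*\ne0\}.
$$

### 2.2 Background and Challenges

OCCTX (Section 2.2) describe the difficulty in terms of restricted strong convexity on a cone that mixes coefficients and loadings. Even after the problem is split into convex steps, the design contains estimates that depend on the responses and are accurate only on average. Two observations avoid these difficulties.

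- **The estimated design can be removed by convexity.** For any convex function $R$,
$$
R(x+y)\ge 2R(x/2)-R(-y). \tag{2}
$$
We take $R$ to be the loss minus its tangent at the true predictor, $x$ the parameter error evaluated on the true design, and $y$ the contribution of the latent error. A lower bound on curvature is then needed only for the true design. The latent error costs only its mean square.

- **The penalty controls the sampling error of the Gram matrix.** In a direction $D$, this error is at most of order $\sqrt{\log p/n}\,\|D\|_1^2$. On the unit $L_1$ ball it is dominated by the penalty, so no restriction to a cone is needed.

**Remark 1.** Model (1) is invariant under invertible linear changes of the latent coordinates. It is also invariant under $(U_i,\beta_j)\mapsto(U_i+LX_i,\ \beta_j-L^\top\gamma_j)$ for any $K\times p$ matrix $L$, as Ouyang et al. (2026b) point out. Example 1 uses a small shift of this kind.

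## 3 Algorithm and Inference Method

### 3.1 Alternating Algorithm

Given initial values $\hat U_i^{(0)}$, one iteration of the OCCTX algorithm computes, for all $j$ and then all $i$,

$$
\hat\varphi_j=(\hat\beta_{j0},\hat\gamma_j,\hat\beta_j)\in\arg\min_{\beta_0,\gamma,\beta}\ -\frac1n\sum_i l_{ij}(\beta_0+\gamma^\top\hat U_i^{(0)}+\beta^\top X_i)+\lambda\|\beta\|_1, \tag{3}
$$

$$
\hat U_i\in\arg\min_u\ -\frac1q\sum_j l_{ij}(\hat\beta_{j0}+\hat\gamma_j^\top u+\hat\beta_j^\top X_i). \tag{4}
$$

### 3.2 Debiased Estimator

Fix an item $j$ and a covariate $k$. Let $\hat Z_i=(1,\hat U_i^\top,X_i^\top)^\top$, $\hat w_i=\hat\varphi_j^\top\hat Z_i$ and $\hat h_i=-l_{ij}''(\hat w_i)$. Compute

$$
\hat\theta\in\arg\min_{\theta:\ \theta_k=1}\ \tfrac12\mathbb E_n[\hat h(\theta^\top\hat Z)^2]+\lambda'\|\theta\|_1, \tag{5}
$$

and set

$$
\hat v_i=\hat\theta^\top\hat Z_i,\qquad \hat f=\mathbb E_n[\hat h\hat vX_k],\qquad \tilde\beta_{jk}=\hat\beta_{jk}+\hat f^{-1}\mathbb E_n[l_j'(\hat w)\hat v]. \tag{6}
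$$

This is Algorithm 1 of OCCTX, whose decorrelation vector is $-\hat\theta_{-k}$. We take the information to be positive and drop a duplicated factor $1/n$ in their equation (7).

## 4 Theoretical Results

We first list the parts of the OCCTX assumptions that we use, making their conventions explicit.

**Assumption 1.** There are constants $M\ge1$ and $\kappa>0$ such that:

1. $\|U_i^*\|_2$, $\|X_i\|_\infty$ and $\|\gamma_j^*\|_2$ are at most $M$;
2. $\liminf\lambda_{\min}(q^{-1}\Gamma^{*\top}\Gamma^*)\ge\kappa$;
3. $F_j=n^{-1}\sum_i\mathbb E[h_{ij}Z_iZ_i^\top]$ satisfies $\lambda_{\min}(F_j)\ge\kappa$ for every $j$.

**Assumption 2.** Each $l_{ij}$ is concave and three times differentiable. Conditionally on $Z_i$, we have $\mathbb Ee_{ij}=0$, $\mathbb Ee_{ij}^2=\mathbb Eh_{ij}$ and $\mathbb E\exp(|e_{ij}|/M)\le2$. For constants $\tau\in(0,1]$ and $b_U\ge b_L>0$,

$$
b_L\le-l_{ij}''(w)\le b_U,\qquad |l_{ij}'''(w)|\le b_U\qquad\text{when }|w-w_{ij}^*|\le\tau.
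$$

Concavity makes (3) and (4) convex, as in OCCTX. The information identity and the third derivative are used only for inference.

**Assumption 3.** For an invertible, possibly random matrix $G$, the errors $\eta_i=G\hat U_i^{(0)}-U_i^*$ satisfy $\|\eta\|_n=O_p(\varepsilon)$, where $s_p\varepsilon\to0$. With probability tending to one, the upper bound $-l_{ij}''(w)\le b_U$ holds for all $i,j$ and $|w-w_{ij}^*|\le\tau+2M\|\eta_i\|_2$.

OCCTX bound the curvature on an unspecified compact set, and the last sentence specifies the range that we need. It places no restriction on the initializer in linear, logistic or probit models. In Poisson models it holds when the true predictors and the vectors $G\hat U_i^{(0)}$ are bounded.

Define the rates

$$
r=\sqrt{\log p/n},\qquad \zeta=r+\varepsilon,\qquad \rho=\sqrt{\log n/q}+s_p^{1/2}\zeta,
$$

and the errors

$$
\Delta_j=(\hat\beta_{j0},G^{-\top}\hat\gamma_j,\hat\beta_j)-\varphi_j^*,\qquad \delta_i=G\hat U_i-U_i^*.
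$$

As usual for the lasso, all tuning parameters are taken to be at least $Ar$ for a sufficiently large constant $A\ge1$. The results include existence of the minimizers with probability tending to one, and hold for any choice among them.

**Theorem 1 (Estimation Consistency).** *Suppose that Assumptions 1–3 hold, $s_pr\to0$ and $\lambda\asymp\zeta$.*

**Results for (3).** *For any $j\in[q]$,*

$$
\|\Delta_j\|_1=O_p(s_p\zeta),\qquad \|\Delta_j\|_2+\|Z^\top\Delta_j\|_n=O_p(s_p^{1/2}\zeta). \tag{7}
$$

*If $\log q=O(\min\{\log p,\sqrt n\})$, these bounds hold for the maximum over $j$. In particular, $q^{-1/2}\|\hat\Gamma G^{-1}-\Gamma^*\|_F$ and $q^{-1/2}\|\hat B-B^*\|_F$ are $O_p(s_p^{1/2}\zeta)$.*

**Results for (4).** *If, in addition to this bound on $q$, $\log n=o(q)$, then*

$$
\|\delta\|_n=O_p(q^{-1/2}+s_p^{1/2}\zeta),\qquad \max_i\|\delta_i\|_2=O_p(\rho+\bar s\zeta). \tag{8}
$$

Since $K$ is fixed, (7) contains all four single-item bounds of OCCTX. It also improves their intercept rate from $s_p\zeta$ to $s_p^{1/2}\zeta$.

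Their uniform rate for the latent variables is $O_p(\rho)$, which (8) gives whenever $\bar s=O(s_p^{1/2})$. As $\bar s\le s_ps_q/q$, this covers bounded $s_p$ and the whole regime $s_qs_p^3=o(n\wedge q)$ of their Proposition 1. In general the term $\bar s\zeta$ cannot be removed.

**Remark 2.** OCCTX do not state the growth conditions in Theorem 1. The condition $s_pr\to0$ says that their $L_1$ bound tends to zero, and Example 3 shows that $s_pr=O(1)$ is not enough. Some relation between $n$ and $q$ is also needed. In a logistic model with unit loadings, if $\log q\gg n$ or $\log n\gg q$, some item or subject has only positive responses and its update has no minimizer. We do not claim that our particular bound on $q$ is necessary.

For inference, let $\theta^*$ minimize $\theta^\top F_j\theta$ subject to $\theta_k=1$. The minimum value $f\ge\kappa$ is the partial information. Put $v_i=\theta^{*\top}Z_i$ and $s_*=s_p\vee\|\theta^*\|_0$.

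**Theorem 2 (Asymptotic Normality).** *Suppose that Assumptions 1–3 hold, $\|\theta^*\|_\infty\le M$, $|v_i|\le2M$, $\lambda\asymp\zeta$, $\lambda'\asymp\rho$, and*

$$
\sqrt n\,s_*\zeta\rho\to0. \tag{9}
$$

*Suppose also that*

$$
\log q=O(\log p),\qquad q^{-1/2}=O(\zeta),\qquad \|G\|_F=O_p(1). \tag{10}
$$

*(a) With $b_n=-f^{-1}\mathbb E_n[h_jv\,\gamma_j^{*\top}\delta]$,*

$$
\sqrt{nf}\,(\tilde\beta_{jk}-\beta_{jk}^*-b_n)\xrightarrow{d}\mathcal N(0,1).
$$

*(b) The bias $b_n$ is $o_p(n^{-1/2})$, and can be omitted, if the following also hold:*

1. *$s_q=o(q/\sqrt n)$;*
2. *$\lambda\ge A'(r+\|\eta\|_n)$ with probability tending to one, for a sufficiently large constant $A'$;*
3. *either all items are linear, meaning that $h_{im}$ is a constant $h_m$ for each $m$, or $\mathbb E[h_{ij}v_i\mid U_i^*]=0$ for every $i$.*

The hypotheses through (9) are those of OCCTX, and (10) is ours. Its second part holds if $q\gtrsim n$ or $\varepsilon\gtrsim q^{-1/2}$; the latter is true of the rate in their Proposition 1. Its third part controls the latent scale, on which the penalty in (5) depends.

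**Remark 3.** Suppose that the subjects are identically distributed, $\mathbb E[X_i\mid U_i^*]$ is affine, and item $j$ is linear or has $\beta_j^*=0$. Then the third condition in (b) holds. Indeed, $\mathbb E[h_{ij}\mid Z_i]=g(U_i^*)>0$, and $\mathbb E[v_i\mid U_i^*]=\ell(U_i^*)$ with $\ell$ affine. The normal equations for $\theta^*$ give $\mathbb E[g\ell^2]=0$, so $\ell(U_i^*)=0$.

**Remark 4.** Neither theorem requires the initializer to be independent of the data. Both therefore apply to any later iteration whose input satisfies their hypotheses.

## 5 Counterexamples

In all three examples, $K=1$, $p=q=n$, $\gamma_j^*=1$, $\beta_{j0}^*=0$, $G=1$, $\varepsilon=n^{-1/2}$ and $\lambda=Ar$. A *sign* is a uniform random variable on $\{-1,1\}$. Each example satisfies our Assumptions 1–3 and those of OCCTX. The first two also satisfy (9) and (10).

**Example 1 (No estimator has the claimed limit).** Let $W_i$ and $X_{il}$ be independent signs, and let $y_{ij}=W_i+e_{ij}$ with independent standard normal errors. Initialize by $\hat U_i^{(0)}=q^{-1}\sum_jy_{ij}$. For either value of $\sigma\in\{-1,1\}$, these data follow model (1) with

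$$
U_i^*=W_i-\sigma n^{-1/2}X_{i1},\qquad \beta_j^*=(\sigma n^{-1/2},0,\dots,0)^\top.
$$

Take $k=1$. In both models $\|\eta\|_n=O_p(n^{-1/2})$, $s_*\le2$ and $f=n/(n+1)$. Theorem 2 of OCCTX would give $\sqrt n\,\tilde\beta_{j1}\xrightarrow{d}\mathcal N(\sigma,1)$ for both values of $\sigma$. This is impossible, since the law of the data does not depend on $\sigma$.

**Example 2 (Shrinkage passes into the latent variables).** Let $U_i^*$ and $X_{il}$ be independent signs, and let $y_{ij}=w_{ij}^*+e_{ij}$ with independent standard normal errors. The first $\pi q$ items, where $\pi\le1/2$, have $\beta_{jl}^*=1/s$ for $l\le s$. All other coefficients vanish. Initialize by averaging the last $\lfloor q/2\rfloor$ responses of each subject.

(a) If $s=\lfloor\frac12\log_2n\rfloor$ and $\pi\sqrt s\to\infty$, then with probability tending to one

$$
\inf_{g\in\mathbb R}\max_i|g\hat U_i-U_i^*|\gtrsim\bar s\zeta\gg\rho.
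$$

(b) If $s=1$ and $\pi\asymp(\log n)^{-1/4}$, then $\sqrt n(\tilde\beta_{j1}-\beta_{j1}^*)\to-\infty$ in probability.

Thus the centered limit can fail even when half the items are known to be free of covariate effects and $s_qs_p^3=o(n\wedge q)$.

**Example 3 (A sparsity condition is needed).** There is a logistic model with $\hat U^{(0)}=U^*$ and $s_p\lambda\to6$ in which $\|\Delta_j\|_1\gtrsim s_p^{1/2}\to\infty$ with probability tending to one. The bounds of OCCTX would give $\|\Delta_j\|_1=O_p(1)$.

Section C verifies Example 2 and constructs Example 3.

## 6 Discussion and Future Directions

The item update depends on the initial latent error only through its mean square, which is why the consistency proof is short. Inference is more sensitive, because the decorrelated score is orthogonal to the other item parameters but not to the latent variables. Theorem 2(a) identifies the resulting bias.

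The conditions in Theorem 2(b) are sufficient, and we have not shown that the third is necessary. It would be useful to know whether further iterations, or a score that is also orthogonal to the latent variables, can remove it.

# Supplementary Material

We multiply $\hat U_i^{(0)}$ and $\hat U_i$ by $G$, and $\hat\gamma_j$ and $\hat\theta_\gamma$ by $G^{-\top}$, keeping the same symbols. This leaves (3)–(6) unchanged, except that the latent block in (5) now has penalty $\lambda'\|G^\top\theta_\gamma\|_1$. Inequalities between random quantities are asserted on events whose probability tends to one.

## A Proof of Theorem 1

### A.1 Concentration and Localization

For the single-item claim, read $q=1$ in Sections A.1 and A.2.

We use Bernstein's inequality (Vershynin, 2018, Section 2.8): if $\xi_1,\dots,\xi_N$ are independent and $\mathbb E\exp(|\xi_i|/L)\le2$, then

$$
\mathbb P\Big\{\Big|N^{-1}\sum_i(\xi_i-\mathbb E\xi_i)\Big|>x\Big\}\le2\exp\{-cN\min(x^2/L^2,\,x/L)\}.
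$$

Let $\Sigma=n^{-1}\sum_i\mathbb E[Z_iZ_i^\top]$, so that $\Sigma\succeq F_j/b_U\succeq(\kappa/b_U)I$. Then

$$
\|\mathbb E_n[ZZ^\top]-\Sigma\|_{\max}\le Cr,\qquad \max_j\|\mathbb E_n[e_jZ]\|_\infty\le Cr,\qquad \max_j\|e_j\|_n\le C. \tag{A1}
$$

The first two bounds follow from Bernstein's inequality and a union bound.

For the third, a union bound gives $\max_{i,j}|e_{ij}|\le T:=2M\log(nq)$. The variable $\xi_{ij}=e_{ij}^2\mathbf 1\{|e_{ij}|\le T\}/(2MT)$ is at most $|e_{ij}|/(2M)$. Hence $\mathbb E\exp(\xi_{ij})\le1+\mathbb E[\xi_{ij}\exp(\xi_{ij})]\le1+C/T$. Markov's inequality applied to $\exp(\sum_i\xi_{ij})$ gives $\max_j\sum_i\xi_{ij}\le Cn/T+\log(nq)$. Thus $\max_j\|e_j\|_n^2\le C+C\log^2(nq)/n$, which is bounded.

**Lemma 1.** *Assume the first bound in (A1). Let $\Phi$ be a convex function on a subspace of $\mathbb R^{1+K+p}$ with $\Phi(0)=0$. Let $\mu\ge Ar$ and $a\ge0$, and suppose that*

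$$
\Phi(D)\ge\frac{b_L}8\|Z^\top D\|_n^2+(\mu-Cr)\|D\|_1-a\|D\|_2-a^2\qquad\text{when }\|D\|_1\le\tau/M. \tag{A2}
$$

*If $a^2/\mu$ is below a sufficiently small constant, then $\Phi$ has a minimizer, and every minimizer lies in this ball and satisfies*

$$
Q(D):=\|Z^\top D\|_n^2+\|D\|_2^2+\mu\|D\|_1\le Ca^2.
$$

*Proof.* On the ball, $\|D\|_1^2\le\|D\|_1$, so

$$
\|Z^\top D\|_n^2\ge(\kappa/b_U)\|D\|_2^2-Cr\|D\|_1.
$$

Apply this to half of the first term in (A2). For large $A$, the coefficient of $\|D\|_1$ remains at least $\mu/2$. Young's inequality for $a\|D\|_2$ then gives $\Phi\ge cQ-Ca^2$ on the ball.

On the boundary $Q\ge\mu\tau/M$, so $\Phi>0$ there. By convexity and $\Phi(0)=0$, it is positive outside as well. The minimum is therefore attained inside, and $\Phi(D)\le0$ gives the bound. ∎

### A.2 The Item Update

Let $\Phi_j(D)$ be the objective of (3) at $\varphi_j^*+D$ minus its value at $\varphi_j^*$. Define the convex remainder

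$$
R_{ij}(t)=l_{ij}(w_{ij}^*)+e_{ij}t-l_{ij}(w_{ij}^*+t).
$$

Writing $D_\beta$ for the covariate block of $D$, we have the identity

$$
\begin{aligned}
\Phi_j(D)={}&\mathbb E_n\big[R_j\big(Z^\top D+(\gamma_j^*+D_\gamma)^\top\eta\big)-R_j(\gamma_j^{*\top}\eta)\big]\\
&-\mathbb E_n[e_jZ]^\top D-\mathbb E_n[e_j\eta]^\top D_\gamma\\
&+\lambda(\|\beta_j^*+D_\beta\|_1-\|\beta_j^*\|_1).
\end{aligned}
$$

Let $\|D\|_1\le\tau/M$, so that $|Z_i^\top D|\le\tau$ and $\|\gamma_j^*+D_\gamma\|_2\le2M$. We bound the three lines in turn.

1. Apply (2) with $x=Z_i^\top D$ and $y=(\gamma_j^*+D_\gamma)^\top\eta_i$. Assumption 2 gives $2R_{ij}(x/2)\ge b_Lx^2/4$. Assumption 3 bounds $R_{ij}(-y)$ and $R_{ij}(\gamma_j^{*\top}\eta_i)$ by $C\|\eta_i\|_2^2$. So the first line is at least $\frac{b_L}4\|Z^\top D\|_n^2-C\|\eta\|_n^2$.

2. By (A1) and the Cauchy–Schwarz inequality, the second line is at least $-Cr\|D\|_1-C\|\eta\|_n\|D\|_2$.

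3. Let $S$ consist of the support of $\beta_j^*$ and the $K+1$ unpenalized coordinates. The third line is at least $\lambda\|D\|_1-2\lambda\|D_S\|_1\ge\lambda\|D\|_1-2\lambda|S|^{1/2}\|D\|_2$.

Hence (A2) holds with $\mu=\lambda$ and $a=C\{\lambda(1+s_{p,j})^{1/2}+\|\eta\|_n\}$. Uniformly in $j$, $a^2/\lambda=O_p(s_p\zeta)=o_p(1)$. Lemma 1 gives, for all $j$ simultaneously,

$$
\|Z^\top\Delta_j\|_n^2+\|\Delta_j\|_2^2+\lambda\|\Delta_j\|_1\le C\{(1+s_{p,j})\lambda^2+\|\eta\|_n^2\}. \tag{A3}
$$

This proves all the results for (3).

### A.3 The Latent Update

At $u=U_i^*+x$, the predictors in (4) are $w_{ij}^*+Z_i^\top\Delta_j+\hat\gamma_j^\top x$. By (A3), they are within $\tau$ of $w_{ij}^*$ when $\|x\|_2\le\tau/(4M)$, and $q^{-1}\hat\Gamma^\top\hat\Gamma\succeq(\kappa/2)I$. On this ball the objective therefore has Hessian at least $(b_L\kappa/2)I$.

Its gradient $g_i$ at $x=0$ satisfies

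$$
\|g_i\|_2\le\Big\|\frac1q\sum_je_{ij}\gamma_j^*\Big\|_2+\max_j\|\Delta_j\|_2\cdot\frac1q\sum_j|e_{ij}|+\frac Cq\sum_j|Z_i^\top\Delta_j|.
$$

We bound each term both uniformly over $i$ and in $\|\cdot\|_n$.

- The first has second moment $O(1/q)$. Bernstein's inequality, conditionally on $Z_i$, bounds its maximum by $C\sqrt{\log n/q}$.
- The same inequality gives $\max_iq^{-1}\sum_j|e_{ij}|\le C$. So the second is uniformly $O_p(s_p^{1/2}\zeta)$.
- By (A3), the third has $\|\cdot\|_n$ norm $O_p(s_p^{1/2}\zeta)$. Its maximum is at most $Cq^{-1}\sum_j\|\Delta_j\|_1=O_p\{(1+\bar s)\zeta\}$.

In particular, $\max_i\|g_i\|_2=o_p(1)$. On the ball, the objective exceeds its value at $x=0$ by at least $c\|x\|_2^2-\|g_i\|_2\|x\|_2$, which is positive on the boundary. Thus the minimizer is interior and $\|\delta_i\|_2\le C\|g_i\|_2$. This proves (8). ∎

## B Proof of Theorem 2

Put $\omega=s_*\zeta\rho$, which is $o(n^{-1/2})$ by (9). Since $\sqrt n\,\zeta\ge1$, we have $s_*\rho\to0$. Also $\log p=o(\sqrt n)$, since $r^2\le\omega$. So all of Theorem 1 applies. With (10), it gives

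$$
\|\delta\|_n=O_p(s_p^{1/2}\zeta),\qquad \max_i\|\delta_i\|_2=O_p(s_p^{1/2}\rho)=o_p(1),\qquad q^{-1}=O(\omega).
$$

We drop the index $j$ where possible. The predictor error is $t_i=\hat w_i-w_{ij}^*=\hat Z_i^\top\Delta+\gamma^{*\top}\delta_i$. It satisfies $\|t\|_n=O_p(s_p^{1/2}\zeta)$ and $\max_i|t_i|=o_p(1)$. Hence $b_L\le\hat h_i\le b_U$ and $|\hat h_i-h_i|\le b_U|t_i|$.

### B.1 The Decorrelation Step

The vector $F_j\theta^*$ has coordinate $k$ equal to $f$ and all other coordinates zero. By Bernstein's inequality,

$$
\|\mathbb E_n[hvZ_{-k}]\|_\infty\le Cr,\qquad |\mathbb E_n[hvX_k]-f|\le Cr.
$$

Let $u_i=\hat h_i\theta^{*\top}\hat Z_i-h_iv_i$, so that $\|u\|_n=O_p(\rho)$. Take $D$ with $D_k=0$ and $\|D\|_1\le1$. Moving from $\theta^*$ to $\theta^*+D$ changes the quadratic part of (5) by

$$
\begin{aligned}
&\mathbb E_n[(hv+u)\hat Z^\top D]+\tfrac12\mathbb E_n[\hat h(\hat Z^\top D)^2]\\
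&\quad\ge\mathbb E_n[hv\hat Z^\top D]+\frac{b_L}4\|\hat Z^\top D\|_n^2-\frac{\|u\|_n^2}{b_L}\\
&\quad\ge\frac{b_L}8\|Z^\top D\|_n^2-Cr\|D\|_1-C\|\delta\|_n\|D\|_2-C(\|\delta\|_n^2+\|u\|_n^2).
\end{aligned}
$$

The last step uses $\hat Z_i^\top D=Z_i^\top D+\delta_i^\top D_\gamma$ and (2) for the square function.

As in Section A.2, the penalty changes by at least $\lambda'\|D\|_1-C\lambda'(s_*^{1/2}+\|G\|_F)\|D\|_2$. Lemma 1 therefore applies with $\mu=\lambda'$ and $a=O_p(s_*^{1/2}\rho)$. Since $\hat v_i-v_i=Z_i^\top(\hat\theta-\theta^*)+\hat\theta_\gamma^\top\delta_i$, it yields

$$
\begin{gathered}
\|\hat\theta-\theta^*\|_1=O_p(s_*\rho),\qquad \max_i|\hat v_i|=O_p(1),\\
\|\hat h\hat v-hv\|_n+|\hat f-f|=O_p(s_*^{1/2}\rho).
\end{gathered} \tag{B1}
$$

### B.2 Weighted Averages of the Latent Errors

We use Nemirovski's inequality (Dümbgen et al., 2010): independent centered random vectors $\xi_i\in\mathbb R^d$, with $d\ge3$, satisfy

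$$
\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\le C\log d\,\sum_i\mathbb E\|\xi_i\|_\infty^2
$$

for an absolute constant $C$.

**Lemma 2.** *Under the conditions of Theorem 2(a), $\mathbb E_n[e_j\delta]=o_p(n^{-1/2})$. Under those of Theorem 2(b), also $\mathbb E_n[h_jv\delta]=o_p(n^{-1/2})$.*

*Proof.* We treat the two claims together.

- For the first, let $a_i=e_{ij}$, $\mathcal I=[q]\setminus\{j\}$ and $V_i=Z_i$.
- For the second, let $a_i=h_{ij}v_i$, $\mathcal I=\{m\ne j:\beta_m^*=0\}$ and $V_i=(1,U_i^{*\top},0^\top)^\top$.

In both cases $(q-|\mathcal I|)/q=o(n^{-1/2})$.

*Step 1: $Z_i^\top\Delta_m=V_i^\top\Delta_m$ for $m\in\mathcal I$.* Only the second case needs proof. Let $\mu=A(r+\|\eta\|_n)\le\lambda$. When $\beta_m^*=0$, replacing $\lambda$ by $\mu$ can only decrease $\Phi_m$. Hence $\Phi_m$ satisfies (A2) with this $\mu$ and $a=C\mu$, and so $\|Z^\top\Delta_m\|_n\le C\mu$. At $\hat\varphi_m$, the gradient in $\beta$ of the loss in (3) has sup norm at most

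$$
Cr+C\|Z^\top\Delta_m\|_n+C\|\eta\|_n\le C\mu.
$$

For large $A'$ this is less than $\lambda$, so the optimality conditions force $\hat\beta_m=0$.

*Step 2: expansion of $\delta_i$.* Put $x_{im}=|Z_i^\top\Delta_m|+\|\Delta_m\|_2+\|\delta_i\|_2$. By Theorem 1,

$$
\max_m\|x_m^2\|_n\le\max_{i,m}x_{im}\cdot\max_m\|x_m\|_n=O_p(s_p^{1/2}\rho\cdot s_p^{1/2}\zeta)=O_p(\omega).
$$

The first-order condition for (4) is $\sum_ml_{im}'(\hat\varphi_m^\top\hat Z_i)\hat\gamma_m=0$. A summand with $m\notin\mathcal I$ has norm at most $C(1+|e_{im}|)$. By Taylor's formula, a summand with $m\in\mathcal I$ equals

$$
e_{im}\gamma_m^*+e_{im}\Delta_{m,\gamma}-h_{im}\gamma_m^*(V_i^\top\Delta_m+\gamma_m^{*\top}\delta_i)+O(x_{im}^2).
$$

The matrix $H_i=q^{-1}\sum_{m\in\mathcal I}h_{im}\gamma_m^*\gamma_m^{*\top}$ satisfies $H_i\succeq cI$ for large $q$. Solving for $\delta_i$ and using (A1) gives

$$
\delta_i=\nu_i+\frac1q\sum_{m\in\mathcal I}J_{im}\Delta_m+\mathrm{rem}_i,\qquad \|\mathrm{rem}\|_n=o_p(n^{-1/2}),
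$$

where the vector $\nu_i$ and the matrix $J_{im}$ are defined by

$$
\nu_i=H_i^{-1}\frac1q\sum_{m\in\mathcal I}e_{im}\gamma_m^*,\qquad J_{im}D=H_i^{-1}(e_{im}D_\gamma-h_{im}\gamma_m^*V_i^\top D).
$$

*Step 3: averaging.* Both $\nu_i$ and $J_{im}$ are functions of $V_i$ and the responses $(y_{im})_{m\in\mathcal I}$. Given $V_i$, these responses are independent of $a_i$. So $\mathbb E_n[a\nu]$ and $\mathbb E_n[aJ_m]$ have mean zero whenever $\mathbb E[a_i\mid V_i]=0$.

This covers every case except the linear alternative in (b). There $H_i$ and $h_{im}$ are deterministic and do not depend on $i$. The means again vanish, because $\mathbb E[a_ie_{im}]=0$ and, by the normal equations, $\sum_i\mathbb E[a_iV_i]=0$.

Conditioning on $(Z_i,y_{ij})$ shows that $\mathbb E\|a_i\nu_i\|_2^2\le C/q$ and $\mathbb E\|a_iJ_{im}\|_{\max}^2\le C$. Independence across subjects gives $\mathbb E_n[a\nu]=O_p\{(nq)^{-1/2}\}$. Nemirovski's inequality, applied to the centered summands, gives $\mathbb E\|\mathbb E_n[aJ_m]\|_{\max}\le Cr$. Therefore

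$$
\begin{aligned}
\|\mathbb E_n[a\delta]\|_\infty&\le\|\mathbb E_n[a\nu]\|_\infty+\max_m\|\Delta_m\|_1\cdot\frac1q\sum_{m\in\mathcal I}\|\mathbb E_n[aJ_m]\|_{\max}+\|a\|_n\|\mathrm{rem}\|_n\\
&=O_p\{(nq)^{-1/2}+s_p\zeta r\}+o_p(n^{-1/2}).
\end{aligned}
$$

Since $s_p\zeta r\le\omega$, this is $o_p(n^{-1/2})$. ∎

### B.3 Completion of the Proof

Taylor's formula at $\hat w_i$ gives $l_{ij}'(\hat w_i)=e_i-\hat h_it_i+O(t_i^2)$. Substitute this into (6). The terms in $\Delta_k$ cancel, leaving

$$
\hat f(\tilde\beta_{jk}-\beta_{jk}^*)=\mathbb E_n[e\hat v]-\mathbb E_n[\hat h\hat v\,\gamma^{*\top}\delta]-\mathbb E_n[\hat h\hat v\hat Z_{-k}]^\top\Delta_{-k}+O_p(\|t\|_n^2).
$$

We treat the four terms in order.

1. By (A1), (B1) and Lemma 2,
$$
\mathbb E_n[e\hat v]-\mathbb E_n[ev]=\mathbb E_n[eZ]^\top(\hat\theta-\theta^*)+\hat\theta_\gamma^\top\mathbb E_n[e\delta]=o_p(n^{-1/2}).
$$
2. By (B1), the second term, including its sign, differs from $\hat fb_n$ by $O_p(s_*^{1/2}\rho\,\|\delta\|_n)=O_p(\omega)$.
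3. The optimality conditions for (5) and $\|G\|_F=O_p(1)$ give $\|\mathbb E_n[\hat h\hat v\hat Z_{-k}]\|_\infty=O_p(\lambda')$. So the third term is $O_p(\rho s_p\zeta)=O_p(\omega)$.
4. The last term is $O_p(s_p\zeta^2)=O_p(\omega)$.

It follows that

$$
\hat f(\tilde\beta_{jk}-\beta_{jk}^*-b_n)=\mathbb E_n[ev]+o_p(n^{-1/2}).
$$

The variables $e_iv_i$ are independent and centered, with bounded third absolute moments. Their variances sum to $nf$, where $\kappa\le f\le4M^2b_U$. Lyapunov's theorem and $\hat f/f\to1$ in probability prove (a). Part (b) is the second claim of Lemma 2. ∎

## C Verification of the Examples

### C.1 Example 2

Let $\check Z_i=(1,\hat U_i^{(0)},X_i^\top)^\top$. The optimality condition for (3) is

$$
\mathbb E_n[\check Z(e_j-\eta)]-\mathbb E_n[\check Z\check Z^\top]\Delta_j=\lambda z_j,
$$

where $z_j$ is a subgradient of $\|\beta\|_1$ at $\hat\beta_j$, extended by zeros in the unpenalized coordinates. Here $\Sigma=I$, $\|\eta\|_n\le r$ and $\max_j\|\Delta_j\|_1\le1$. So (A1) gives, for large $A$,

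$$
\max_j\|\Delta_j+\lambda z_j\|_\infty\le Cr\le\lambda/2.
$$

This has three consequences.

- The intercept and loading errors are at most $\lambda/2$.
- Every zero coefficient is estimated by zero, since otherwise $|\Delta_{jl}+\lambda z_{jl}|>\lambda$.
- Every nonzero coefficient has $z_{jl}=1$, since $1/s\gg\lambda$. Its error therefore lies in $[-3\lambda/2,-\lambda/2]$.

Solving (4) now gives

$$
\delta_i=\frac{\sum_j\hat\gamma_j(e_{ij}-Z_i^\top\Delta_j)}{\sum_j\hat\gamma_j^2}=\bar e_i+\alpha_0+\alpha_1U_i^*+\sum_{l\le s}c_lX_{il}.
$$

Here $\alpha_0,\alpha_1=O(r)$, and the $c_l$ are positive and uniformly of order $\pi\lambda$. The noise term $\bar e_i=\sum_j\hat\gamma_je_{ij}/\sum_j\hat\gamma_j^2$ is uniformly $O_p(r)$, by $\hat\gamma_j=1+O(r)$ and the concentration bounds in Section A.3.

(a) Each pattern of $(U_i^*,X_{i1},\dots,X_{is})$ has probability at least $1/(2\sqrt n)$. With probability tending to one, the sample therefore contains both $(1,1,\dots,1)$ and $(1,-1,\dots,-1)$. These two subjects have the same latent value. Their estimates both tend to one and differ by

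$$
2\sum_lc_l+O_p(r)\asymp\pi s\lambda\asymp\bar s\zeta.
$$

For $|g|\ge1/2$, one of the two rescaled estimates has error at least a quarter of this difference. For $|g|<1/2$, the error is bounded away from zero. Finally, $\rho\asymp\sqrt s\,\lambda=o(\pi s\lambda)$.

(b) For $k=1$ we have $v_i=X_{i1}$ and $f=1$. Replacing $\hat\gamma_j$ by one and using (A1) gives $\mathbb E_n[X_1\bar e]=O_p\{(nq)^{-1/2}+r^2\}$. Hence

$$
b_n=-\mathbb E_n[X_1\delta]=-c_1+O_p(r^2).
$$

Since $\sqrt n\,c_1\asymp(\log n)^{1/4}$, Theorem 2(a) proves the claim. ∎

### C.2 Example 3

Choose a multiple $s$ of three with $s\lambda\to6$. In $\mathbb R^s$, let

$$
b=(1,1,-2,\ 1,1,-2,\ \dots)^\top/\sqrt{2s}.
$$

This is a unit vector orthogonal to the all-ones vector $\mathbf 1$. Let $P$ be the orthogonal projection onto $\{b,\mathbf 1\}^\perp$. Take the first $s$ covariates to be

$$
\sigma_ib+\xi_i\mathbf 1+PW_i.
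$$

Here $\sigma_i$ and the entries of $W_i$ are signs, while $\xi_i$ equals each of $\pm1$ with probability $1/(2s)$ and is zero otherwise. The remaining covariates and $U_i^*$ are signs, and all these variables are independent. The covariates are uniformly bounded, and $\mathbb E[Z_iZ_i^\top]=I$.

Use the logistic link and set $\beta_j^*=(b,0)$. Then $\beta_j^{*\top}X_i=\sigma_i$, so the predictors are bounded and the assumptions hold with $s_p=s$.

Consider moving the coefficients from $b$ to $b-\mathbf 1/\sqrt{2s}$. The penalty falls by $s\lambda/(3\sqrt{2s})=\{2+o(1)\}/\sqrt{2s}$. The logistic loss is 1-Lipschitz and $s=o(n)$, so the loss rises by at most $s\,\mathbb E_n|\xi|/\sqrt{2s}=\{1+o_p(1)\}/\sqrt{2s}$. Thus $\inf\Phi_j\le-1/(2\sqrt{2s})$.

On the other hand, convexity of the loss and (A1) give $\Phi_j(D)\ge-2\lambda\|D\|_1$ for every $D$. Every minimizer therefore satisfies

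$$
\|\Delta_j\|_1\ge\frac1{4\lambda\sqrt{2s}}\asymp\sqrt s.\qquad ∎
$$
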